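# Core Stability up to Ties in Temporal Voting with Two Candidates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study temporal elections in which each of $\ell$ rounds is a choice between two candidates, and every voter approves at least one of them. A group *objects* to an outcome if it can pick $k$ rounds, and winners for them, so that each member gets more satisfaction from these rounds alone than from the entire outcome. We give a polynomial-time algorithm that finds an outcome to which no group with more than a $k/\ell$ fraction of the voters can object using $k$ rounds. The outcome comes with an easily checked certificate. If the number of voters is coprime to $\ell$, we can also exclude groups with exactly this fraction, and so obtain an outcome in the core. For any number of voters, we prove that some outcome combines the first guarantee with the multiwinner form of extended justified representation, which is unsatisfiable in general temporal elections. The stability guarantee becomes unattainable if we allow a third candidate or empty ballots.

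## 1 Introduction

Suppose that a housing cooperative has to accept or reject twenty motions. A quarter of its members agree on five of the motions and are divided on the rest. In a committee election with twenty seats, a quarter of the voters who share five candidates can insist that one of them be represented five times. Under the standard axioms of temporal voting, the same group can insist on $\lfloor 5/4\rfloor=1$ decision.

This gap is deliberate. Elkind et al. (2025), who study the verification of temporal proportionality axioms, consider the larger, multiwinner-style demand. They set it aside because it makes even justified representation unsatisfiable. The reason is that rounds, unlike seats, are not interchangeable: several groups may all want the same few rounds. Accordingly, the temporal axioms that are known to be satisfiable do not let a group spend its whole share on rounds of its own choosing.

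Their counterexample, however, uses many candidates, while referenda, motions and admission decisions have two. Elkind et al. also show that two candidates together with nonempty ballots make justified representation easy to verify. We ask whether these two assumptions also change what can be *guaranteed*.

They do. In this setting a group may choose its rounds freely, and its members need not agree on any of them. This is the requirement of core stability, and we show that it can always be met, except possibly for groups whose size equals their quota exactly.

### 1.1 Our Contributions

Call an election *binary* if it has two candidates and no empty approval sets. Voters may approve both candidates. For binary elections with $n$ voters and $\ell$ rounds we prove the following.

- **Core stability up to ties (Theorem 5.2).** In polynomial time we can find an outcome to which no group of more than $kn/\ell$ voters can object using $k$ rounds. A group of exactly $kn/\ell$ voters can object only if each member gains exactly one unit.
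- **Verification (Theorem 3.2).** This outcome has a certificate that can be checked with $O(n\ell)$ arithmetic operations.
- **The exact core (Corollary 5.3).** If $n$ and $\ell$ are coprime, an outcome in the core exists and can be found in polynomial time.
- **The multiwinner demand (Theorem 5.4).** For all $n$ and $\ell$, some outcome is in the core up to ties and also provides extended justified representation (EJR) with the multiwinner demand, with no exception for ties. This is an existence result only.

Section 6 shows that neither assumption can be dropped. We do not settle whether the exact core is nonempty when $n$ and $\ell$ have a common factor.

The main idea is to change two decisions at a time. We design a score that measures the effect of such a change through a voter's unspent budget. Whenever the certificate fails, some pair of changes raises the score.

### 1.2 Related Work

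Justified representation and the core were introduced for committee elections by Aziz et al. (2017). Bulteau et al. (2021) and Chandak et al. (2024) developed temporal versions of the representation axioms. Phillips et al. (2025) extended the hierarchy up to the core. They call an axiom *strong* if it uses the multiwinner demand, and show that even strong justified representation can be unsatisfiable when all ballots are singletons. Teh (2026) gives a polynomial-time algorithm for a strengthening of temporal full justified representation. That axiom, too, scales a group's agreement by its share of the electorate.

For binary issues, the multiwinner demand goes back to Freeman et al. (2020), who mainly study average satisfaction. Chingoma et al. (2024) obtain the corresponding form of EJR for at most three binary issues, under feasibility constraints that fix no issue. Skowron and Górecki (2022) give different guarantees, which also cover non-cohesive groups. Fain et al. (2018) study an approximate core in which a group proposes a complete outcome and its utilities are scaled by its size. We are not aware of an earlier existence result for strong EJR, or for the core considered here, in binary elections with arbitrarily many voters and rounds.

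Our technique builds on the recent proof by Becker et al. (2026) that the core of a committee election is nonempty. We take three ideas from their work:

- certificates consisting of capped payments and reserves;
- the water levels that define their *harmonic entropy*;
- local search with a linear program.

Their theorem does not apply here, because a committee of round–candidate pairs may contain both candidates of one round and neither of another. Nor can we add a candidate and then delete the least useful one, as they do: choosing a candidate forces us to drop its opponent. The new ingredients are a score that uses only every second water level, the treatment of indifferent voters, and the exchange argument for pairs of rounds.

## 2 Preliminaries

A *temporal election* consists of a set of candidates $P$, a set of voters $N=\{1,\dots,n\}$, a number of rounds $\ell$, and an approval set $s_{i,t}\subseteq P$ for each $i\in N$ and $t\in[\ell]$. An *outcome* is a sequence $\mathbf o\in P^\ell$. For $T\subseteq[\ell]$ and $\mathbf y\in P^T$, the *satisfaction* of voter $i$ is
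$$\mathit{sat}_i(\mathbf y)=|\{t\in T: y_t\in s_{i,t}\}|.$$
We call $q=n/\ell$ the *quota*.

**Definition 2.1 (Core).** An *objection* to an outcome $\mathbf o$ is a triple $(S,T,\mathbf y)$ with $\varnothing\ne S\subseteq N$, $T\subseteq[\ell]$ and $\mathbf y\in P^T$ such that $\mathit{sat}_i(\mathbf y)>\mathit{sat}_i(\mathbf o)$ for all $i\in S$. The objection is

- *valid* if $|S|\ge q|T|$;
- *tied* if $|S|=q|T|$ and $\mathit{sat}_i(\mathbf y)=\mathit{sat}_i(\mathbf o)+1$ for all $i\in S$.

An outcome is *in the core* if it has no valid objection. It is *in the core up to ties* if every valid objection to it is tied.

In particular, an outcome in the core up to ties is stable for every quota strictly larger than $q$.

Let $\beta(S)$ be the number of rounds in which all members of $S$ approve a common candidate. Temporal EJR uses the demand $\lfloor\beta(S)|S|/n\rfloor$. The multiwinner demand is
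$$\overline\alpha(S)=\min\{\beta(S),\lfloor |S|/q\rfloor\}.$$

**Definition 2.2 (Strong EJR).** An outcome $\mathbf o$ provides *strong EJR* if every nonempty group $S$ has a member $i$ with $\mathit{sat}_i(\mathbf o)\ge\overline\alpha(S)$.

A group that witnesses a violation of strong EJR has a valid objection in which $|T|=\overline\alpha(S)$ and every member approves every $y_t$. Thus every outcome in the core provides strong EJR.

In Sections 3–5 all elections are *binary*: $P=\{0,1\}$ and $s_{i,t}\ne\varnothing$ for all $i$ and $t$. To *flip* round $t$ is to replace $o_t$ with $1-o_t$. The *width* of voter $i$ in round $t$ under $\mathbf o$ is
$$
w_{i,t}=\begin{cases}1&\text{if } s_{i,t}=\{o_t\},\\ 1/2&\text{if } s_{i,t}=P,\\ 0&\text{if } s_{i,t}=\{1-o_t\}.\end{cases}
$$
Flipping round $t$ replaces $w_{i,t}$ with $1-w_{i,t}$ for every voter. This is where we use both of our assumptions.

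## 3 Certificates

Each voter has one unit of money. She spends part of it on the rounds and keeps the rest in reserve.

**Definition 3.1.** A *payment system* for $\mathbf o$ consists of *reserves* $r_i$ and *heights* $h_{i,t}\in[0,r_i]$ such that
$$
r_i+\sum_{t}w_{i,t}h_{i,t}=1\quad\text{for all } i,
\qquad
L_t:=\sum_i w_{i,t}h_{i,t}\le q\quad\text{for all } t .
$$
We call $L_t$ the *load* of round $t$, and write
$$\rho=\sum_i r_i,\qquad R_t=\rho-L_t.$$
A payment system is an *$\varepsilon$-certificate* if $R_t\le q+\varepsilon$ for all $t$.

Every outcome has a payment system, namely $r_i=1$ and $h_{i,t}=0$. Every payment system satisfies $r_i\ge 1/(\ell+1)$. Moreover, since $q\ell=n$,
$$
\sum_t (q-L_t)=\rho>0. \tag{1}
$$
Throughout, we set $\varepsilon_0=\frac1{2(\ell+1)^3}$.

**Theorem 3.2.** *In a binary election, every outcome with an $\varepsilon_0$-certificate is in the core up to ties. A certificate can be checked with $O(n\ell)$ arithmetic operations.*

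*Proof.* The second claim is immediate from the definition. For the first, let $(S,T,\mathbf y)$ be a valid objection, and suppose we have an $\varepsilon$-certificate with $0\le\varepsilon\le\varepsilon_0$.

For $t\in T$, charge voter $i$ the amount $w_{i,t}h_{i,t}$ if $y_t=o_t$, and $r_i-w_{i,t}h_{i,t}$ otherwise. Charges are nonnegative. The total charge in round $t$ is $L_t$ or $R_t$, so it is at most $q+\varepsilon$. Let $c_i$ be the total charge of voter $i$.

Let $w'_{i,t}$ be the width of $i$ under $y_t$ for $t\in T$, and let $w'_{i,t}=0$ for $t\notin T$. Put $D_i=\sum_t(w'_{i,t}-w_{i,t})$. Then
$$
D_i=\mathit{sat}_i(\mathbf y)-\mathit{sat}_i(\mathbf o)+\tfrac12|\{t\notin T:s_{i,t}=P\}|,
$$
so $D_i\ge1$ for $i\in S$.

Compare the charge of $i$ in round $t$, taken to be zero outside $T$, with her payment $w_{i,t}h_{i,t}$. The difference is

- $0$, if $t\in T$ and $y_t=o_t$;
- $r_i-2w_{i,t}h_{i,t}\ge(1-2w_{i,t})r_i$, if $t\in T$ and $y_t\neq o_t$;
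- $-w_{i,t}h_{i,t}\ge-w_{i,t}r_i$, if $t\notin T$.

In each case it is at least $(w'_{i,t}-w_{i,t})r_i$. Her payments sum to $1-r_i$, so $c_i\ge1+r_i(D_i-1)$. Hence
$$
|S|+\sum_{i\in S}r_i(D_i-1)\;\le\;\sum_{i\in S}c_i\;\le\;\sum_{i\in N}c_i\;\le\;(q+\varepsilon)|T|. \tag{2}
$$

Now $\varepsilon|T|<1/(\ell+1)$, while $|S|-q|T|$ is a nonnegative multiple of $1/\ell$. Therefore $|S|=q|T|$. A member who gained two or more units would contribute at least $r_i\ge1/(\ell+1)$ to the first sum in (2), which is impossible. Thus the objection is tied. ∎

## 4 A Score for Pairs of Flips

We start with the calculation that motivates the score. Suppose that all ballots are singletons, and ignore the bound on the loads. A voter with satisfaction $\sigma$ can then use $1/(\sigma+1)$ as her reserve and as each of her heights. Give her a score $f(\sigma)$, where
$$f(\sigma+2)-f(\sigma)=\frac2{\sigma+1}.$$

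Fix a round $t$, and add up the effects of flipping $t$ together with $t'$, over all $t'\ne t$. A voter who loses round $t$ gains $(\ell-1-\sigma)\frac{2}{\sigma+1}=\frac{2\ell}{\sigma+1}-2$ in total. A voter who wins it loses at most $2$ in total. The sum is therefore at least $2\ell R_t-2n$, and some pair of flips improves the score whenever $R_t>q$.

The bound on the loads forces voters to pay unevenly, so we need to extend $f$ to uneven payments.

A *histogram* $x$ is a finite collection of bars, each with a positive width and a nonnegative height, whose total area is $1$. For $z\ge0$, let $E_x(z)$ be the area above height $z$. Following Becker et al. (2026), define for each real $k\ge0$ the *water level*
$$
\lambda_k(x)=\min\{z\ge0:E_x(z)\le kz\}=\max_{J}\frac{\operatorname{area}(J)}{k+\operatorname{width}(J)},
$$
where $J$ ranges over nonempty sets of bars. The two expressions agree because $E_x(z)$ is the maximum of $0$ and the numbers $\operatorname{area}(J)-z\operatorname{width}(J)$.

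Thus $\lambda_0(x)$ is the largest height, and $k\mapsto\lambda_k(x)$ is decreasing and convex. If $x$ has total width $W$, then $1/(k+W)\le\lambda_k(x)\le1/k$ for $k>0$. Hence the series
$$
\Psi(x)=2\sum_{k=0,2,4,\dots}\Big(\frac1{k+1}-\lambda_k(x)\Big)
$$
converges absolutely. Harmonic entropy is the corresponding sum over all integers $k\ge0$, without the factor $2$.

If $E_y\le E_x$ pointwise, then $\lambda_k(y)\le\lambda_k(x)$ for all $k$, and so $\Psi(y)\ge\Psi(x)$. In particular, cutting or merging bars of equal height leaves $\Psi$ unchanged. Spreading the area of a bar over a larger width does not decrease $\Psi$.

**Lemma 4.1.** *Let $x$ be a histogram, let $r=\lambda_0(x)$, and let $\gamma\in[0,2]$.*

*(a) (Adding width.) Obtain $y$ by lowering all bars above $\lambda_\gamma(x)$ to this height and adding a bar of width $\gamma$ at this height. Then $y$ is a histogram, and*
$$\Psi(y)\ge\Psi(x)+\gamma r.$$

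*(b) (Removing width.) Obtain $y$ by removing a bar of width $\gamma$ and height $r$, and using its area to raise other bars. If $\lambda_0(y)\le r+H$, then*
$$\Psi(y)\ge\Psi(x)-\gamma r-2H.$$

*Proof.* Both parts are trivial for $\gamma=0$, so assume $\gamma>0$.

(a) Let $z_0=\lambda_\gamma(x)$. By continuity, $E_x(z_0)=\gamma z_0$, so area is preserved. For $z\le z_0$ we have
$$E_y(z)=E_x(z)-E_x(z_0)+\gamma(z_0-z)=E_x(z)-\gamma z.$$
Taking $z=\lambda_{k+\gamma}(x)$ and using convexity, we get
$$
\lambda_k(y)\le\lambda_{k+\gamma}(x)\le\lambda_k(x)-\tfrac\gamma2\big(\lambda_k(x)-\lambda_{k+2}(x)\big).
$$
Summing over even $k$, the differences telescope to $r$, which proves the claim.

(b) For $z\le r$ we have
$$E_y(z)\le E_x(z)-\gamma(r-z)+\gamma r=E_x(z)+\gamma z.$$
For even $k\ge2$, take $z=\lambda_{k-\gamma}(x)$. This gives
$$
\lambda_k(y)\le\lambda_{k-\gamma}(x)\le\lambda_k(x)+\tfrac\gamma2\big(\lambda_{k-2}(x)-\lambda_k(x)\big).
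$$
Sum over these $k$ and add the inequality $\lambda_0(y)\le\lambda_0(x)+H$. ∎

Given a payment system, voter $i$ has a histogram $x_i$. It consists of a *reserve bar* of width $1$ and height $r_i$, and a bar of width $w_{i,t}$ and height $h_{i,t}$ for each $t$ with $w_{i,t}>0$. The *score* of the system is $\sum_i\Psi(x_i)$. Its *$K$-score* is defined in the same way, keeping only the terms with $k<K$.

Call a payment system *normal* if $h_{i,t}=r_i$ whenever $w_{i,t}>0$ and $L_t<q$.

**Lemma 4.2.** *Fix an outcome and an integer $K\ge1$.*

*(a) The score and the $K$-score lie in $[0,2n\ell]$. The score exceeds the $K$-score by an amount in $[0,2n\ell/K]$.*

*(b) Some payment system of maximum score is normal.*

*(c) A normal payment system of maximum $K$-score can be computed in time polynomial in $n$, $\ell$ and $K$.*

*Proof.* (a) The reserve bar is a highest bar, so the maximum defining $\lambda_k(x_i)$ is attained by a set that contains it. Hence
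$$\frac1{k+\ell+1}\le\lambda_k(x_i)\le\frac1{k+1}.$$
All terms of the series are therefore nonnegative. The claims follow from
$$\sum_{k\ge K}\Big(\frac1{k+1}-\frac1{k+\ell+1}\Big)=\sum_{j=1}^{\ell}\frac1{K+j},$$
which also holds for $K=0$.

(b) By (a), the score is a uniform limit of continuous functions, and the set of payment systems is compact. Among the maximizers, take one that minimizes $\rho$.

Suppose that $w_{i,t}>0$, $L_t<q$ and $h_{i,t}<r_i$. Lower all bars of $x_i$ of height $r_i$ by the same small amount, and move the freed area to the bar of round $t$. The result is a payment system with smaller $\rho$.

For a small enough change, there is a height $z^*$ such that the lowered bars stay above $z^*$ and the raised bar stays below it. For $z\ge z^*$, the area above $z$ does not increase. For $z\le z^*$, the area below $z$ does not decrease. So $E_{x_i}$ does not increase anywhere, and neither does any water level. This contradicts the choice of the system.

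(c) The condition $z\ge\lambda_k(x_i)$ is linear once we introduce auxiliary variables. For each bar $j$, of width $w_j$ and height $h_j$, require $e_j\ge0$ and $e_j\ge h_j-z$, and then require $\sum_jw_je_j\le kz$. Maximizing the $K$-score is thus a linear program of polynomial size. A second linear program minimizes $\rho$ among its optimal solutions. The result is normal by the argument in (b). ∎

## 5 Finding Stable Outcomes

### 5.1 Flipping Two Rounds

The following lemma is the heart of the paper.

**Lemma 5.1.** *Consider a normal payment system for $\mathbf o$ with $R:=\max_jR_j>q$. Then some outcome obtained from $\mathbf o$ by flipping two rounds has a payment system whose score is larger by at least $2(R-q)/\ell$.*

*Proof.* Let $t$ be a round of minimum load, so that $R_t=R$. By (1), $L_t<q$. Write $a_i=w_{i,t}$. By normality,
$$L_t=\sum_ia_ir_i,\qquad R=\sum_i(1-a_i)r_i.$$

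**Step 1: choosing the second round.** Give each round $j\ne t$ a *capacity* of $q-L_j$. By (1), the total capacity is
$$
\rho-(q-L_t)=2L_t+(R-q). \tag{3}
$$

Give each voter $i$ an amount $2a_ir_i$ to pour into these rounds. The voters act one after another. Voter $i$ raises numbers $d_{i,j}$ from zero, all at the same speed, for those $j\neq t$ that have $w_{i,j}>0$ and still have capacity left. Raising $d_{i,j}$ by $\delta$ uses $w_{i,j}\delta$ of her amount and of the capacity of $j$. She stops when her amount is used up or no such round remains. All other $d_{i,j}$ are zero.

At most $2L_t$ is poured in total. By (3), some round $t'\ne t$ is left with capacity $\mu\ge(R-q)/\ell>0$. Write $b_i=w_{i,t'}$ and $d_i=d_{i,t'}$, so that
$$
\mu=q-L_{t'}-\sum_ib_id_i. \tag{4}
$$
Round $t'$ never runs out of capacity. Hence every voter with $b_i>0$ satisfies
$$
\sum_{j\ne t}w_{i,j}d_{i,j}=2a_ir_i
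\qquad\text{and}\qquad
d_{i,j}\le d_i\ \text{ for all } j. \tag{5}
$$
Also $L_{t'}<q$, so normality gives $L_{t'}=\sum_ib_ir_i$ and $R_{t'}=\sum_i(1-b_i)r_i$.

**Step 2: the new payments.** Flip $t$ and $t'$. Voter $i$ now has widths $1-a_i$ and $1-b_i$ in these rounds. Choose numbers
$$
\xi_i\in[\min\{b_i,1-a_i\},\,1-a_i],
\qquad
\xi'_i\in[\min\{a_i,1-b_i\},\,1-b_i]
$$
such that
$$
\sum_i\xi_ir_i=q,\qquad\sum_i\xi'_ir_i=\min\{q,R_{t'}\}. \tag{6}
$$
This is possible by continuity. At the lower endpoints, the two sums are at most $L_{t'}<q$ and $L_t<q$, respectively. At the upper endpoints they equal $R\ge q$ and $R_{t'}$.

Voter $i$ will pay at most $\xi_ir_i$ for $t$ and at most $\xi'_ir_i$ for $t'$. Her old bars for these rounds have height $r_i$. We distinguish two cases.

*Case $a_i+b_i\le1$.* Here $\xi_i\ge b_i$ and $\xi'_i\ge a_i$, so
$$\gamma=\xi_i+\xi'_i-a_i-b_i\in[0,2].$$
Add width $\gamma$ as in Lemma 4.1(a). The reserve bar, the old bars of $t$ and $t'$, and the new bar now have a common height. This height is the largest one and is at most $r_i$.

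Recut the last three bars into a bar of width $\xi_i$ for $t$ and a bar of width $\xi'_i$ for $t'$. Then spread these over the full widths $1-a_i$ and $1-b_i$. The voter's score rises by at least $\gamma r_i$, and her payments in other rounds do not increase.

*Case $a_i+b_i>1$.* Here $a_i,b_i>0$, and necessarily $\xi_i=1-a_i$ and $\xi'_i=1-b_i$. Let
$$\gamma=2(a_i+b_i-1)\in(0,2].$$
Recut the old bars of $t$ and $t'$ into bars of widths $\xi_i$, $\xi'_i$ and $\gamma$, and remove the last one. Set
$$
\theta_i=\frac{\gamma r_i}{2a_ir_i+(1-b_i)d_i}\le\frac{a_i+b_i-1}{a_i}\le b_i .
$$
The last inequality is equivalent to $(1-a_i)(1-b_i)\ge0$.

Raise the bar of each round $j\notin\{t,t'\}$ by $\theta_id_{i,j}$, and raise the reserve bar by $\theta_id_i$. By (5), this uses area
$$\theta_i(2a_ir_i-b_id_i+d_i)=\gamma r_i,$$
and the reserve bar remains a highest bar. By Lemma 4.1(b), the voter's score falls by at most $\gamma r_i+2b_id_i$.

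The result is a payment system. The loads of $t$ and $t'$ are at most $q$ by (6). The load of any other round grows by at most the amount poured into it, since $\theta_i\le1$.

In both cases, the score of voter $i$ changes by at least $(\xi_i+\xi'_i-a_i-b_i)r_i-2b_id_i$. So the total change is at least
$$
q+\min\{q,R_{t'}\}-L_t-L_{t'}-2\sum_ib_id_i .
$$
We have $q-L_t\ge q-L_{t'}$ by the choice of $t$. We also have $R_{t'}-L_t=R-L_{t'}\ge q-L_{t'}$. Thus
$$\min\{q,R_{t'}\}-L_t\ge q-L_{t'},$$
and by (4) the total change is at least $2\mu$. ∎

### 5.2 The Algorithm

Let $K=2n\ell^2/\varepsilon_0$, and let $V(\mathbf o)$ be the maximum $K$-score of a payment system for $\mathbf o$.

> **Algorithm 1: Double-Flip Search.**
> 1. Start with an arbitrary outcome $\mathbf o$.
> 2. While flipping some two rounds gives an outcome $\mathbf o'$ with $V(\mathbf o')\ge V(\mathbf o)+\varepsilon_0/\ell$, replace $\mathbf o$ with $\mathbf o'$.
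> 3. Return $\mathbf o$ and a normal payment system of maximum $K$-score.

**Theorem 5.2.** *Given a binary election, Algorithm 1 runs in polynomial time and returns an outcome together with an $\varepsilon_0$-certificate. In particular, this outcome is in the core up to ties.*

*Proof.* By Lemma 4.2(a), there are at most $2n\ell^2/\varepsilon_0$ replacements. By Lemma 4.2(c), each iteration takes polynomial time.

Suppose that the returned system has $\max_jR_j>q+\varepsilon_0$. Its score is at least $V(\mathbf o)$. By Lemmas 5.1 and 4.2(a), some outcome $\mathbf o'$ obtained by flipping two rounds satisfies
$$
V(\mathbf o')\ge V(\mathbf o)+\frac{2\varepsilon_0}{\ell}-\frac{2n\ell}{K}=V(\mathbf o)+\frac{\varepsilon_0}{\ell}.
$$
This contradicts termination. The last claim follows from Theorem 3.2. ∎

**Corollary 5.3.** *Given a binary election in which $n$ and $\ell$ are coprime, an outcome in the core can be computed in polynomial time.*

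*Proof.* Run Algorithm 1. Let $\mathbf o^*$ be obtained from its output $\mathbf o$ by flipping all rounds with $R_t>L_t$. Return $\mathbf o^*$ if it gives every voter strictly more satisfaction than $\mathbf o$, and return $\mathbf o$ otherwise.

Suppose we return $\mathbf o^*$. A valid objection to it would be a valid objection to $\mathbf o$ in which every member gains at least two units. By Theorem 5.2, there is no such objection.

It remains to show that if $\mathbf o$ has a valid objection $(S,T,\mathbf y)$, then we return $\mathbf o^*$. The objection is tied, so $|S|=n|T|/\ell$. Coprimality forces $T=[\ell]$ and $S=N$.

By (2), the total charges of the rounds sum to at least $q\ell$. Each is at most $q+\varepsilon_0$, so each is at least $q-\ell\varepsilon_0$. On the other hand, (1) and $L_t\ge\rho-q-\varepsilon_0$ give $\rho\le\ell(2q+\varepsilon_0-\rho)$. Since $\rho\ge1/(\ell+1)$, we obtain
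$$
L_t+R_t=\rho\le2q+\varepsilon_0-\frac1{\ell(\ell+1)}<2(q-\ell\varepsilon_0).
$$
So in each round the total charge is the strictly larger of $L_t$ and $R_t$. Hence $\mathbf y=\mathbf o^*$, and we return $\mathbf o^*$. ∎

### 5.3 Strong EJR

We now remove the ties that matter for strong EJR. Pairs of flips are not enough for this. For example, take two rounds and two voters who always disagree. If one voter wins both rounds, then flipping both merely exchanges their roles. We will therefore also use a single flip.

**Theorem 5.4.** *Every binary election has an outcome that is in the core up to ties and provides strong EJR.*

*Proof.* Choose an outcome $\mathbf o$ and a payment system of maximum score, over all outcomes. By Lemma 4.2(b), we can take the system to be normal. By Lemma 5.1 it is a $0$-certificate, so $\mathbf o$ is in the core up to ties.

Suppose that strong EJR fails. Then there is a valid objection $(S,T,\mathbf y)$ in which all members of $S$ approve every $y_t$. With $\varepsilon=0$, every inequality in (2) is an equality. Thus $D_i=1$ for $i\in S$, $c_i=0$ for $i\notin S$, and each round in $T$ has total charge $q$.

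Let $F=\{t\in T:y_t\ne o_t\}$; this set is nonempty. Each $t\in F$ has $R_t=q$ and hence minimum load. For such $t$, voters outside $S$ are charged nothing, so they have width $1$. Voters in $S$ approve $y_t$, so they have width at most $1/2$.

We claim that there are two distinct rounds $t,u$ such that
$$
R_t=R_u=q,\qquad w_{i,t}=w_{i,u}=1\ \text{ for } i\notin S,\qquad w_{i,t}\le\tfrac12\ \text{ for } i\in S. \tag{7}
$$
This is clear if $|F|\ge2$, so let $F=\{t\}$. For $i\in S$, the equality $D_i=1$ forces $w_{i,t}=0$ and $w_{i,j}=0$ for all $j\notin T$. In particular, $\sum_{i\in S}r_i=R_t=q$.

If $T=[\ell]$, then $S=N$. We could then flip $t$ and let every voter add width $1$. This raises the score and puts a load of at most $q$ on $t$, a contradiction. So there is a round $u\notin T$, and it satisfies
$$
q\ge R_u=q+\sum_{i\notin S}(r_i-w_{i,u}h_{i,u}).
$$
This proves (7).

Now run the pouring process of Lemma 5.1 for $t$, but give $u$ unlimited capacity. Let $A$ be the amount poured into $u$.

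*Case $A>q-L_u$.* By (3), the original capacities sum to $2L_t$, and at most $2L_t$ is poured. So some $t'\notin\{t,u\}$ is left with capacity $\mu>0$.

Carry out Step 2 of Lemma 5.1, which only requires $R\ge q$. It raises the score by at least $2\mu$. The only load that needs a new check is that of $u$. By (4), (5) and $\theta_i\le b_i$, it grows by at most
$$
\sum_ib_id_i<q-L_{t'}\le q-L_u,
$$
where we use that $u$ has minimum load. We obtain a payment system of larger score, a contradiction.

*Case $A\le q-L_u$.* Flip only $t$, and change the payments as follows.

- A voter with $w_{i,t}=0$ adds width $1$ and assigns the new bar to $t$. She gains at least $r_i$.
- A voter with $w_{i,t}=1/2$ changes nothing.
- A voter $i\notin S$ has poured her entire amount $2r_i$, and $d_{i,u}>0$ is her largest increment. She removes the bar of $t$. With $\theta_i=r_i/(2r_i+d_{i,u})<1/2$, she raises the bar of each $j\ne t$ by $\theta_id_{i,j}$, and her reserve bar by $\theta_id_{i,u}$. By Lemma 4.1(b), she loses at most $r_i+2\theta_id_{i,u}$.

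The new load of $t$ is at most $R_t=q$, and all other loads stay at most $q$. The score changes by at least
$$
(R_t-L_t)-2\sum_{i\notin S}\theta_id_{i,u}=(q-L_u)-2\sum_{i\notin S}\theta_id_{i,u}.
$$
This is positive, because $q-L_u>0$, $\sum_{i\notin S}d_{i,u}\le A\le q-L_u$, and each $\theta_i<1/2$. Again we have a contradiction. ∎

**Remark 5.5.** Lemma 5.1 and the analysis of Algorithm 1 use only that widths lie in $[0,1]$ and that a flip replaces $w$ with $1-w$. Suppose that voters have additive utilities, and that in every round each voter's utilities for the two candidates are nonnegative rationals summing to $1$. Take the utility for $o_t$ as the width. Then $D_i$ is the utility gain of voter $i$. By (2), Algorithm 1 finds an outcome against which no group with $|S|>q|T|$ can gain at least $1$ for every member.

## 6 Impossibility Results

Both parts of the definition of a binary election are needed.

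**Proposition 6.1.** *There may be no outcome in the core up to ties if (a) $|P|=2$ and approval sets may be empty, or (b) $|P|=3$ and all approval sets are singletons.*

*Proof.* (a) Take two voters and five rounds. The voters approve different candidates in the first two rounds, and nothing afterwards. Under every outcome, some voter has satisfaction at most $1$. She can object using the first two rounds, and $1>2q=4/5$.

(b) Let $P=\{0,1,2\}$ and $\ell=2000$. Introduce one voter for each pair $(g,v)\in\{0,1\}\times P^{1000}$. She approves $g$ in the first $1000$ rounds, and votes according to $v$ in the remaining ones.

Fix an outcome. Some $g\in\{0,1\}$ is selected in at most $500$ of the first $1000$ rounds. For a uniformly random $v$, satisfaction in the remaining rounds is binomial with mean $1000/3$ and variance $2000/9$. By Chebyshev's inequality, it is at least $400$ with probability at most $1/20$.

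Hence at least $0.475n$ voters of type $g$ have satisfaction below $900$. They can object by selecting $g$ in $900$ of the first $1000$ rounds, and $0.475n>900q=0.45n$. ∎

In committee elections with $k$ seats, the certificates of Becker et al. (2026) exist for every quota in $(n/(k+1),\,n/k]$, and this leaves room to handle ties. In binary elections there is almost no such room.

**Proposition 6.2.** *For every $\ell$ there is a binary election in which every payment system, for every outcome, satisfies $R_t\ge(1-2^{-\ell})q$ for all $t$.*

*Proof.* Take $n=2^\ell$ voters, one for each sequence of singleton ballots. A voter with satisfaction $\sigma$ has $r_i\ge1/(\sigma+1)$. Counting only the voters who lose round $t$, we get
$$
R_t\ge\sum_{\sigma=0}^{\ell-1}\binom{\ell-1}{\sigma}\frac1{\sigma+1}=\frac{2^\ell-1}{\ell}=(1-2^{-\ell})q. \qquad ∎
$$

## 7 Conclusion

With two candidates and nonempty ballots, temporal elections admit guarantees of multiwinner strength. An outcome in the core up to ties always exists, can be computed in polynomial time, and carries an easily verified certificate. The exact core is nonempty when $n$ and $\ell$ are coprime, and strong EJR can always be satisfied.

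The main open question is whether tied objections can always be avoided. Proposition 6.2 shows that this cannot be achieved by lowering the quota in our certificates by more than an exponentially small fraction. It would also be interesting to know whether the outcome of Theorem 5.4 can be replaced by one computable in polynomial time, and whether our results survive natural feasibility constraints on the decisions.
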